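# Guaranteed Simulation Budget Savings for Ranking the Top m Normal Designs with a Common Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor a sequential procedure can improve the convergence rate of the false ranking probability over equal allocation, on all instances at once, when the top $m$ of $k$ designs must be ranked with a fixed budget. The outputs are independent and normal, with distinct means and a common variance $\sigma^2$. For complete ranking, a procedure with no parameters achieves the factor $(2k/(k+2))^2$, and for even $k$ no procedure can guarantee more. When $k\to\infty$ and $m/k\to\theta$, the best factor tends to $\min\{2/(1-\theta),\,8/(1+\theta)\}$, which reaches its maximum of 5 at $\theta=3/5$. If all means are at least $\delta$ apart, the minimax rate lies between $\delta^2/((m+15)\sigma^2)$ and $\delta^2/((m+4)\sigma^2)$ for every $k$. None of the procedures needs the gaps or the variance, and their rate bounds remain valid for sub-Gaussian outputs.

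## 1. Introduction

A simulation study often has to deliver an ordered shortlist of designs. The problem of ranking normal populations goes back to Bechhofer [1]. With a fixed number of replications, it is usually treated by optimal computing budget allocation (OCBA) [2] in the large deviation form of Glynn and Juneja [3]. This approach was carried out for complete ranking in [4] and for ranking the top $m$ designs by Xiao and Lee [5]. They optimized the convergence rate of the false ranking probability over static allocations, implemented the result by a sequential heuristic, and reported substantial savings over equal allocation (EA).

The optimal static allocation depends on the unknown means, and its rate is not a guarantee for a procedure that has to learn them. Procedures that track such allocations can even lose exponential convergence [6, 7]. For selecting the best of three or more designs, no procedure matches the optimal static rate on every instance [8, 9]. It is therefore natural to ask how much of the saving over EA can be promised in advance.

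The closest work concerns $m=1$. Qin [10] asked whether EA can be beaten on every instance. For two normal designs with a common variance it cannot [11]. Imbens, Qin, and Wager [12] proved that it can for $k\ge3$, and optimizing the batch sizes in their bound gives a factor that tends to 2. Other procedures that beat EA are given in [7]. Minimax rates for selecting the best are described through dynamic programs in [13] and attained within constant factors in [14]. We know of no corresponding sharp result for ranking.

We prove three results for normal outputs with distinct means and a common variance.

1. For complete ranking, one procedure has at least $(2k/(k+2))^2$ times the rate of EA on every instance. It uses the budget only to stop. For even $k$ the factor is exactly optimal, even among procedures that are told the means up to a permutation.
2. For every $m$, the best factor that can be guaranteed is $4k/(\max\{2(k-m),(k+m)/2\}+O(k^{6/7}))$. The least favorable configuration changes at $m/k=3/5$.
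3. Under the assumption of [5] that all means are at least $\delta$ apart, the minimax rate is $\delta^2/(c\sigma^2)$ with $m+4<c\le m+15$, however large $k$ is. At equally spaced means, the optimal static allocation has a rate of at most $\delta^2/(4m\sigma^2)$.

Section 2 formulates the problem, and Section 3 bounds the rate of every procedure. Section 4 treats complete ranking and Section 5 the top $m$ designs. Section 6 evaluates the results numerically, and Section 7 concludes.

## 2. Problem Formulation

Let $1\le m<k$. Design $i$ has outputs $X_{i1},X_{i2},\ldots$ with mean $\mu_i$, and smaller means are better.

*Assumption 1.* All outputs are independent, those of one design are identically distributed, and $Ee^{z(X_{it}-\mu_i)}\le e^{z^2\sigma^2/2}$ for all real $z$.

*Assumption 2.* The means are distinct. Their ordered values are $\mu_{(1)}<\cdots<\mu_{(k)}$.

An instance is called *normal* if $X_{it}\sim N(\mu_i,\sigma^2)$ for all $i$. Put

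$$\Delta_m=\min_{1\le i\le m}\left(\mu_{(i+1)}-\mu_{(i)}\right).$$

Given a budget $n$, a procedure takes at most $n$ replications. It may choose each design from the earlier outputs and may randomize. It then reports an ordered list of $m$ designs. Let $\mathrm{FR}_m$ be the event that this list is not the top $m$ designs in their true order. The case $m=k-1$ is complete ranking. The rate of the procedure on an instance is

$$R=\liminf_{n\to\infty}-\frac1n\ln P(\mathrm{FR}_m).$$

On a normal instance, a static allocation with positive proportions $\alpha_i$ that ranks by sample means has the rate [5, Theorem 3]

$$\min_{\{i,j\}}\frac{(\mu_i-\mu_j)^2}{2\sigma^2(1/\alpha_i+1/\alpha_j)}.\tag{1}$$

The minimum runs over consecutive pairs within the top $m$ and over the pairs formed by the $m$th best design and a worse one. In particular, EA has the rate $\Delta_m^2/(4k\sigma^2)$ on every normal instance.

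Let $c^*(k,m)$ be the infimum of the numbers $c>0$ for which some procedure satisfies

$$R\ge\frac{\Delta_m^2}{c\,\sigma^2}\quad\text{on every normal instance.}\tag{2}$$

Then $4k/c^*(k,m)$ is the supremum of the factors by which one procedure can beat EA on all normal instances. A factor in the rate is the same factor in the budget needed for a small false ranking probability, asymptotically.

Define $c^\circ(k,m)$ in the same way, with the smallest of all gaps, $\Delta_{k-1}$, in place of $\Delta_m$. This corresponds to the separation assumed in [5]. We have $c^\circ\le c^*$, with equality for complete ranking.

Our lower bounds on these constants use finitely many instances whose relevant gap is at least a fixed $\delta$. Our procedures do not use $\delta$. Hence all the bounds also hold for the indifference zone problem, in which $\delta$ is known and the worst rate over instances with gap at least $\delta$ is maximized.

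## 3. Limits on the Rate of the False Ranking Probability

We feed a procedure artificial outputs that keep two different rankings plausible. The following lemma is the usual change of measure argument [11, 13], with a perturbation that may depend on the past. We may assume that exactly $n$ replications are taken. Let $A_t$ be the design simulated at step $t$.

**Lemma 3.** *Fix a procedure and finitely many mean vectors $\lambda^j$ with pairwise different top $m$ rankings. For each $n$, draw the $t$th output from $N(y_t,\sigma^2)$, where the $y_t$ are uniformly bounded and determined by the past and $A_t$. Suppose that in every run at least two of the costs*

$$C_j=\frac12\sum_{t=1}^n\left(y_t-\lambda^j_{A_t}\right)^2$$

*are at most $\gamma n+1$. Then $R\le\gamma/\sigma^2$ on one of the normal instances $\lambda^j$.*

*Proof.* Let $Q$ be the law of the artificial run, $Y_t$ its outputs, and $P_j$ the law of the run under $\lambda^j$. Then

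$$\sigma^2\ln\frac{dQ}{dP_j}=C_j+M_j,\qquad M_j=\sum_{t=1}^n(y_t-\lambda^j_{A_t})(Y_t-y_t).$$

Under $Q$, each $M_j$ is a sum of martingale differences and has variance $O(n)$. For large $n$, all $M_j$ are therefore at most $n^{2/3}$ with probability at least $1/2$.

The reported list is false for at least one $j$ with $C_j\le\gamma n+1$. Let $E_j$ be the event that the list is false for $\lambda^j$ and $C_j+M_j\le\gamma n+1+n^{2/3}$. Then $\sum_jQ(E_j)\ge1/2$, so

$$\sum_jP_j(\mathrm{FR}_m)\ge\sum_jP_j(E_j)\ge\tfrac12e^{-(\gamma n+1+n^{2/3})/\sigma^2}.$$

This is impossible if all the rates exceed $\gamma/\sigma^2$. □

In the rest of this section we take $\delta=1$ by scaling. The first construction imitates one ranking and then switches to another, in a way that recalls converse arguments for coding with feedback [15].

**Theorem 4.** *Let $K=\lfloor(m+1)/2\rfloor$. Then*

$$c^*(k,m)\ge c^\circ(k,m)\ge\frac{2(K+1)^2}{K}.\tag{3}$$

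*The bound holds even if the means are known to be a permutation of $1,\ldots,k$.*

*Proof.* Let $\lambda^0=(1,\ldots,k)$. For $1\le j\le K$, call $\{2j-1,2j\}$ pair $j$, and obtain $\lambda^j$ by exchanging its two means. These $K+1$ vectors have different top $m$ rankings. Put $\varepsilon=1/(K+1)$.

The first phase consists of $\lfloor(1-\varepsilon)n\rfloor$ steps. In it, a design in pair $j$ takes its mean from $(1-\varepsilon)\lambda^0+\varepsilon\lambda^j$. Unpaired designs take theirs from $\lambda^0$. Some pair $J$ receives at most $(1-\varepsilon)n/K=\varepsilon n$ replications in this phase.

In the second phase, the designs of pair $J$ take their means from $\varepsilon\lambda^0+(1-\varepsilon)\lambda^J$. Nothing else changes.

The distance from $y_t$ to $\lambda^0_{A_t}$ is at most $\varepsilon$, except when pair $J$ is simulated in the second phase. Its distance to $\lambda^J_{A_t}$ is at most $\varepsilon$, except when pair $J$ is simulated in the first phase. In either case there are at most $\varepsilon n+1$ exceptions, at distance $1-\varepsilon\ge\varepsilon$. Thus

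$$\max\{C_0,C_J\}\le\frac{n\varepsilon^2+(\varepsilon n+1)(1-2\varepsilon)}2\le\frac{K}{2(K+1)^2}\,n+1,$$

and Lemma 3 applies. □

When the designs outside the top $m$ may be close together, there are two further obstacles. One is finding the $m$th best design in a nearly tied group. The other is confirming a ranking that already looks clear. Define

$$W(k,m)=\max\left\{2(k-m),\ \frac{k+m}2\right\}.\tag{4}$$

**Theorem 5.** *For all $1\le m<k$, we have $c^*(k,m)\ge W(k,m)-2$.*

*Proof.* Fix $\eta>0$ and distinct numbers $\eta_j\in[0,\eta]$. All vectors $\lambda^j$ below have $\Delta_m\ge1$.

First, give design $i<m$ the artificial mean $i$, and design $j\ge m$ the artificial mean $m+1+\eta_j$. For $j\ge m$, obtain $\lambda^j$ by changing the mean of design $j$ to $m$. Two of these $k-m+1$ designs receive at most $n/(k-m)$ replications each. Their costs are at most $(1+\eta)^2n/(2(k-m))$. Lemma 3 and $\eta\to0$ give $c^*\ge2(k-m)$.

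Second, let $\lambda^0_i=i$ for $i<m$, $\lambda^0_m=m+1$, and $\lambda^0_j=m+2+\eta_j$ for $j>m$. Draw all outputs from $\lambda^0$, so that $C_0=0$. Put $p=\lfloor(m-1)/2\rfloor$ and use two kinds of alternatives.

- Exchange the means of designs $2j-1$ and $2j$, for some $j\le p$. This costs $1/2$ per replication of that pair.
- Change the mean of a design $j>m$ to $m$. This costs at most $(2+\eta)^2/2$ per replication of that design.

The alternatives involve disjoint sets of designs, so one of them costs at most

$$\frac{n}{2p+2(k-m)/(2+\eta)^2}.$$

Lemma 3 and $\eta\to0$ give $c^*\ge2p+(k-m)/2\ge(k+m)/2-2$. □

## 4. Asymptotically Optimal Allocation for Complete Ranking

Algorithm 1 keeps a sum of paired differences for every two designs, as in Paulson's procedure [16]. It always advances the least decided comparison, as the thresholding algorithm of [17] does with a different index. Every pair has its own counter, but all pairs read the same stored replications. One replication can therefore serve several comparisons at different times.

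> **Algorithm 1: Smallest sum allocation.**
>
> INPUT: $k$, $n$.
>
> INITIALIZE: $n_{ij}=n_{ji}=0$ for every pair. Throughout, $N_i=\max_{j\ne i}n_{ij}$.
>
> WHILE $\sum_iN_i\le n-2$ DO
>
> (1) Choose a pair that minimizes $\left|\sum_{t\le n_{ij}}(X_{it}-X_{jt})\right|$, and increase its counter by one.
>
> (2) For each of the two designs, simulate replication number $n_{ij}$ unless it is already stored.
>
> END OF WHILE
>
> OUTPUT: Design $i$ beats design $j$ if $\sum_{t\le n_{ij}}(X_{it}-X_{jt})<0$. Rank by decreasing number of wins.

Ties are broken arbitrarily, here and below.

Sharing replications makes the comparisons dependent. The next lemma shows that, at the exponential scale, they do no worse than $k/2$ disjoint pairs would. Let $u_{ij}\in\mathbb R^k$ have the entry $+1$ at whichever of $i,j$ has the larger mean, $-1$ at the other, and $0$ elsewhere. Put

$$\Psi(w)=w\cdot\mu-\tfrac12|w|^2.$$

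**Lemma 6.** *Suppose that $\Delta_{k-1}\ge1$. Let $0<\rho\le1/4$ and $\beta=1-2\rho$. Let $A$ be a set of designs and $p:A\to A$ a map without fixed points.*

*(i) $\Psi\left(\rho\sum_{i\in A}u_{i,p(i)}\right)\ge\rho\beta|A|$.*

*(ii) For distinct $a,b\in A$, let $A'=\{i\in A:\{i,p(i)\}\ne\{a,b\}\}$. Then*

$$\Psi\Big(\beta u_{ab}+\rho\sum_{i\in A'}u_{i,p(i)}\Big)\ge\rho\beta|A|.$$

*Proof.* In case (i), set $A'=A$. Draw an arc from each $i\in A'$ to $p(i)$, of length $|\mu_i-\mu_{p(i)}|$. For $v\in A$, let $o_v=1$ if $v\in A'$ and $o_v=0$ otherwise. Define

$$D=\sum_{i\in A'}u_{i,p(i)},\qquad E_v=\sum_{i\in A':\,p(i)=v}\left(|\mu_i-\mu_v|-1\right).$$

Since $D\cdot\mu=|A'|+\sum_vE_v$,

$$\Psi(\rho D)-\rho\beta|A'|=\rho\sum_{v\in A}F_v,\qquad F_v=E_v+\frac\rho2\left(4o_v-D_v^2\right).\tag{5}$$

Let $r_v=\max\{|D_v|-o_v,0\}$. At least $r_v$ arcs enter $v$ from one side, namely from smaller means if $D_v>0$ and from larger means if $D_v<0$. Their lengths are at least $1,2,\ldots,r_v$. Hence, with $r=r_v$,

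$$F_v\ge\frac{r(r-1)}2+\frac\rho2\left(4o_v-(r+o_v)^2\right).\tag{6}$$

If $o_v=1$, the right side equals $(r-1)(r-\rho(r+3))/2$. This is nonnegative for every integer $r\ge0$ because $\rho\le1/4$, which proves (i).

For (ii), suppose that $\mu_a<\mu_b$ and let $d=\mu_b-\mu_a\ge1$. We have $|A|-|A'|=2-o_a-o_b$ and

$$\Psi(\beta u_{ab}+\rho D)=\Psi(\rho D)+\beta(d-1)+2\rho\beta-\rho\beta(D_b-D_a).$$

With (5), this gives

$$\Psi(\beta u_{ab}+\rho D)-\rho\beta|A|=\rho\Big(G_a+G_b+\sum_{v\in A\setminus\{a,b\}}F_v\Big),$$

where

$$G_a=F_a+\beta(o_a+D_a)+\frac{\beta(d-1)}{2\rho},\qquad G_b=F_b+\beta(o_b-D_b)+\frac{\beta(d-1)}{2\rho}.$$

Every $v$ in the last sum has $o_v=1$, so $F_v\ge0$. By reflection of the means, it suffices to prove $G_b\ge0$. Write $r=r_b$ and $o=o_b$, and note that $\beta\ge1/2$ and $\beta/(2\rho)\ge1$.

Suppose first that $D_b\le0$. If $o=1$, all three terms of $G_b$ are nonnegative. If $o=0$, then $D_b=-r$, and (6) gives

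$$G_b\ge(1-\rho)r^2/2+(\beta-1/2)r\ge0.$$

Suppose next that $D_b>0$, so that $D_b=r+o$. At least $r$ arcs enter $b$ from smaller means, and none comes from $a$. Their origins, together with $a$, include $r+1$ distinct designs below $b$. Therefore $E_b+d-1\ge0+1+\cdots+r$, and

$$G_b\ge\frac{r(r+1)}2+\frac\rho2\left(4o-(r+o)^2\right)-\beta r=\frac{r(r-1)}2+\frac\rho2\left(4o-(r+o)^2\right)+2\rho r.$$

For $o=1$ this is nonnegative by the computation after (6). For $o=0$ we have $r\ge1$, and it equals $r((1-\rho)(r-1)+3\rho)/2>0$. □

**Theorem 7.** *Let $m=k-1$. Under Assumptions 1 and 2, Algorithm 1 has the rate*

$$R\ge\frac{k}{(k+2)^2}\cdot\frac{\Delta_{k-1}^2}{\sigma^2}.\tag{7}$$

*Consequently, for even $k$,*

$$c^*(k,k-1)=\frac{(k+2)^2}{k}.$$

*For odd $k$, we have $(k+1)^2/(k-1)\le c^*(k,k-1)\le(k+2)^2/k$, and these bounds differ by less than 1.*

*Proof.* The algorithm is unchanged by rescaling the outputs, so assume that $\Delta_{k-1}=1$. Take $\rho=1/(k+2)$, which makes $\beta=k\rho$. Write

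$$X_t=(X_{1t},\ldots,X_{kt}),\qquad S_{ij}(t)=\sum_{s\le t}u_{ij}\cdot X_s.$$

Let $B$ be the event that $|X_{it}-X_{jt}|\le n^{2/3}$ for all $i,j$ and all $t\le n$. By Assumption 1, $n^{-1}\ln P(B^c)\to-\infty$. Consider a run in $B\cap\mathrm{FR}_m$, and let $n_{ij}$ and $N_i$ denote the final values. We have $\sum_iN_i\ge n-1$.

Let $L$ be the largest value that the minimum in step (1) takes during the run. A sum changes only when its absolute value is at most $L$, so no sum ever exceeds $L+n^{2/3}$ in absolute value. At an iteration where the minimum equals $L$, every sum is at least $L$ in absolute value.

Since the ranking is false, $S_{ab}(n_{ab})\le0$ for some pair $a,b$. Choose $t_1\le n_{ab}$ with $|S_{ab}(t_1)|\ge L$. Let $I$ be the integer interval $[1,t_1]$ if $S_{ab}(t_1)\le-L$, and $(t_1,n_{ab}]$ otherwise. In both cases,

$$\sum_{t\in I}u_{ab}\cdot X_t\le-L,\qquad\sum_{t\le n_{ab},\ t\notin I}u_{ab}\cdot X_t\le L+n^{2/3}.\tag{8}$$

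For each $i$, choose $p(i)\ne i$ with $n_{i,p(i)}=N_i$. Then $N_{p(i)}\ge N_i$, so $p$ maps $A(t)=\{i:N_i\ge t\}$ into itself. Moreover, $a,b\in A(t)$ for $t\in I$. Let $w_t$ be the argument of $\Psi$ in Lemma 6 for the set $A(t)$, using part (ii) when $t\in I$ and part (i) otherwise. Then

$$\sum_{t=1}^n\Psi(w_t)\ge\rho\beta\sum_iN_i\ge\rho\beta(n-1).\tag{9}$$

On the other hand,

$$\sum_{t=1}^nw_t\cdot X_t=\beta\sum_{t\in I}u_{ab}\cdot X_t+\rho\sum_{i=1}^kZ_i.$$

Here $Z_i$ is the second sum in (8) if $\{i,p(i)\}=\{a,b\}$, and $Z_i=S_{i,p(i)}(N_i)$ otherwise. Each $Z_i$ is at most $L+n^{2/3}$. Because $\beta=k\rho$, the random level $L$ cancels:

$$\sum_{t=1}^nw_t\cdot X_t\le-\beta L+k\rho(L+n^{2/3})\le n^{2/3}.\tag{10}$$

The sequence $(w_t)$ is determined by $(N_i)$, $p$, $a$, $b$, and $I$. It therefore belongs to a deterministic family of at most $(k(n+1))^{k+2}$ sequences that satisfy (9).

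For a fixed vector $w$, Assumption 1 gives $Ee^{-w\cdot X_t/\sigma^2}\le e^{-\Psi(w)/\sigma^2}$. We apply Markov's inequality to (10) for each member of the family and add the bounds:

$$P(\mathrm{FR}_m)\le P(B^c)+(k(n+1))^{k+2}\exp\left(\frac{n^{2/3}-\rho\beta(n-1)}{\sigma^2}\right).$$

As $\rho\beta=k/(k+2)^2$, this proves (7). The remaining statements follow from Theorem 4 with $K=\lfloor k/2\rfloor$. □

## 5. Sequential Allocation for Ranking the Top m Designs

### 5.1. All Designs Separated

When all gaps are at least $\delta$, designs far from rank $m$ are cheap to classify. Algorithm 2 accepts and rejects designs successively, in the manner of [18], and passes the survivors to Algorithm 1.

> **Algorithm 2: Screening followed by smallest sum allocation.**
>
> INPUT: $m$, $k$, $n$.
>
> INITIALIZE: $\ell=n/(m+15)$, $U=\{1,\ldots,k\}$, and $a=m$. Let $d$ be the least of $6,12,24,\ldots$ with $4d\ge k$.
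>
> WHILE $d\ge6$ DO
>
> (1) Take $\lceil4\ell/d^2\rceil$ fresh replications of each design in $U$, and sort $U$ by their means.
>
> (2) Accept the designs in positions at most $a-d+1$, and reject those in positions at least $a+d$. Remove both groups from $U$.
>
> (3) Set $a\leftarrow\min\{a,d-1\}$ and $d\leftarrow d/2$.
>
> END OF WHILE
>
> OUTPUT: Run Algorithm 1 afresh on all designs not rejected, with the remaining budget. Report its first $m$ designs.

**Theorem 8.** *Under Assumptions 1 and 2, Algorithm 2 has the rate $R\ge\Delta_{k-1}^2/((m+15)\sigma^2)$. Hence, for all $1\le m<k$,*

$$m+4<c^\circ(k,m)\le m+15.$$

*Proof.* The lower bound follows from (3), since $2K\ge m$. For the upper bound, let $\delta=\Delta_{k-1}$.

A stage with parameter $d$ leaves at most $2d-2$ designs in $U$. Every stage therefore starts with $|U|\le4d$, and the loop uses at most

$$\sum_d16\ell/d+O(1)\le16\ell/3+O(1)$$

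replications. There remain $k'=\min\{k,m+5\}$ designs and a budget of at least $(m+29/3)\ell-O(1)$.

In a stage with parameter $d$, two designs whose ranks in $U$ differ by at least $d$ have means at least $d\delta$ apart. They are misordered with probability at most $e^{-\ell\delta^2/\sigma^2}$. If no such pair is misordered, every position differs from the true rank in $U$ by at most $d-1$. By induction, $U$ then contains exactly $a$ of the top $m$ designs, and all acceptances and rejections are correct. Thus a top design is rejected with probability $O(e^{-\ell\delta^2/\sigma^2})$.

Finally, $(k'+2)^2/k'\le m+29/3$. By Theorem 7, Algorithm 1 fails with probability at most $e^{-(1-o(1))\ell\delta^2/\sigma^2}$ on each of the finitely many possible sets of survivors. □

### 5.2. Arbitrary Distinct Means

We now match Theorem 5 to first order. Designs outside the top $m$ may be nearly tied, so screening them may take long. The main observation is that long screening makes the final ranking cheaper. It occurs only if an unlikely deviation has already taken place, or if most gaps among the top designs are much larger than $\Delta_m$.

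Set

$$q=\max\{8,\lceil k^{1/7}\rceil\},\quad\varepsilon=\frac1q,\quad\kappa=1-2\varepsilon,\quad C=2q^3,$$

$$x_j=\kappa\sqrt{\frac{j}{2q}},\qquad\varphi(x)=\min\left\{1,\tfrac43(1-x^2)\right\}.$$

The scale $\ell$ is a multiple of $q$, chosen from $n$ in the proof below. A *block* consists of $\ell/q$ replications. To *audit* a design is to estimate its mean from $2q^2\ell$ fresh replications. The *gaps* of a list of estimates are the differences between neighbors in sorted order.

> **Algorithm 3: Adaptive screening and ranking.**
>
> INPUT: $m$, $k$, $\ell$.
>
> (1) *Pilot.* Take one block from every design, and let $c=\min\{m,2C\}$. The $m-c$ designs with the smallest pilot means form the *head*, and the others form the *tail*. Let $\tau$ be the $2C$th smallest pilot gap in the head, or $\infty$ if there are fewer than $2C$ gaps.
>
> (2) *Screening.* In round $j=1,2,\ldots$, take a new block from each unaudited tail design. Its *running mean* is the average of its $j$ screening blocks. Audit the $3C$ unaudited tail designs with the smallest running means, or all of them if fewer remain. Stop if none is left.
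>
> Otherwise, let $z_j$ be the smallest running mean of an unaudited tail design, let $a_j$ be the $c$th smallest audit value so far, and put $g_j=\max\{z_j-a_j,0\}$. Stop if $x_j(1+g_j/\tau)>1$. The quotient is read as $0$ if $\tau$ is $0$ or $\infty$.
>
> (3) *Ranking.* Let $J$ be the last round and $x=x_{J-1}$. Let $s$ be the least multiple of $\varepsilon$ with $(1-4\varepsilon)^2s>\varphi(x)$. The *candidates* are the head and the audited designs. Take $s\ell$ fresh replications of each candidate, and sort the candidates by these *final means*.
>
> (4) *Correction.* Link the two ends of each of the $(8+6J)C$ shortest final gaps, or of all gaps if there are fewer. Audit all linked designs, and reorder each linked run by its audit values.
>
> OUTPUT: The first $m$ candidates.

**Theorem 9.** *There is a number $V\le W(k,m)+O(k^{6/7})$, with an absolute implied constant, such that Algorithm 3 with $\ell=q\lfloor n/(qV)\rfloor$ respects the budget and, under Assumptions 1 and 2, has the rate $R\ge\Delta_m^2/(V\sigma^2)$. Hence, uniformly in $m$,*

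$$c^*(k,m)=\max\left\{2(k-m),\frac{k+m}2\right\}+O(k^{6/7}).\tag{11}$$

*In particular, if $k\to\infty$ and $m/k\to\theta\in[0,1]$, then, reading $2/0$ as $\infty$,*

$$\frac{4k}{c^*(k,m)}\longrightarrow\min\left\{\frac2{1-\theta},\frac8{1+\theta}\right\}.\tag{12}$$

*Proof.* We bound the budget, introduce an event of high probability, and show that the output is correct on that event. Write $\Delta=\Delta_m$, and call the best $m$ designs *top*. The mean of a top design differs from every other mean by at least $\Delta$.

*Budget.* Screening stops once $x_j>1$. So in every run $0\le x\le1$ and $J\le2q/\kappa^2+1\le4q$. Also,

$$J/q=2x^2/\kappa^2+\varepsilon,\qquad\varepsilon\le s\le\varphi(x)/(1-4\varepsilon)^2+\varepsilon.$$

The tail has at most $k-m+2C$ designs. There are at most $m+3CJ$ candidates and at most $(16+15J)C$ audits. The number of replications, divided by $\ell$, is therefore at most

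$$\frac{2(k-m)x^2+m\varphi(x)}{(1-4\varepsilon)^2}+2\varepsilon k+O(q^6).$$

The numerator is piecewise linear in $x^2$. Its values at $x^2=0,1/4,1$ are $m$, $(k+m)/2$, and $2(k-m)$, so it is at most $W(k,m)\le2k$. Thus at most $V\ell$ replications are used, for an integer $V\le W(k,m)+O(k/q+q^6)$ that does not depend on $n$. The choice of $q$ gives the stated bound on $V$.

*A likely event.* Cut the first $V\ell$ outputs of each design into blocks. Define the *weight* of an average of $t$ outputs with error $e$ as $te^2/(2\ell\Delta^2)$. Let $G$ be the event that the weights of all $kqV$ block means sum to at most 1.

For one block, let $\xi=\sqrt t\,e/\sigma$, and let $Z$ be an independent standard normal variable. For $0<\zeta<1$, Assumption 1 gives

$$Ee^{\zeta\xi^2/2}=Ee^{\sqrt\zeta\,\xi Z}\le Ee^{\zeta Z^2/2}=(1-\zeta)^{-1/2}.$$

Hence $P(G^c)\le(1-\zeta)^{-kqV/2}e^{-\zeta\ell\Delta^2/\sigma^2}$. Letting $n\to\infty$ and then $\zeta\to1$, it suffices to prove that the output is correct on $G$.

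Assume $G$ from now on. Every estimate in the algorithm averages whole blocks. By the Cauchy–Schwarz inequality, its weight is at most the sum of the weights of those blocks. Therefore

$$\text{estimates built from disjoint blocks have total weight at most }1.\tag{13}$$

Call an estimate *accurate* if its error is at most $\varepsilon\Delta$ in absolute value. Then (13) has three consequences:

- Every audit is accurate.
- Every estimate has absolute error at most $\sqrt{2q}\,\Delta$.
- Among estimates of distinct designs, fewer than $C$ are inaccurate.

*The pilot.* Suppose that the head is nonempty. At least $2C$ top designs are then in the tail, and more than $C$ of them have accurate pilot means. The best of these has mean at most $\mu_{(m)}-C\Delta$. Every head design thus has mean at most

$$\mu_{(m)}-(C-\varepsilon-\sqrt{2q})\Delta<\mu_{(m)}.$$

So the head contains only top designs, and the tail contains exactly $c$ of them.

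If $\tau$ is finite, one of the $2C$ shortest pilot gaps in the head has two accurate ends. In all cases, therefore,

$$\tau\ge\kappa\Delta.\tag{14}$$

*The screening.* Consider a round $j$ after which some tail design is still unaudited. More than $2C\ge c$ of the designs audited in this round have accurate running means, so one of those is not top. It follows that

$$z_j\ge\mu_{(m)}+(1-\varepsilon)\Delta.\tag{15}$$

Call the round *complete* if all top designs in the tail have been audited by its end. In a complete round, $a_j\le\mu_{(m)}+\varepsilon\Delta$, and (15) gives

$$g_j\ge\kappa\Delta.\tag{16}$$

In an incomplete round, fewer than $c$ audited designs are top, so $a_j\ge\mu_{(m)}+(1-\varepsilon)\Delta$. An unaudited top design has a running mean of at least $z_j$. By the bound on $a_j$ and by (15), its error is at least $(1-\varepsilon)\Delta+g_j$. By (14), this is at least $\kappa\Delta(1+g_j/\tau)$. The running mean uses $j\ell/q$ replications, so its weight is at least

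$$x_j^2(1+g_j/\tau)^2.\tag{17}$$

By (13), screening cannot stop in an incomplete round. All top designs are therefore candidates.

*The ranking.* It remains to show that each top design is ordered correctly against every other candidate. Within a linked run this holds because audits are accurate. If $\tau=\infty$, there are at most $2C+3CJ$ candidates and they form a single run. So assume that $\tau<\infty$.

Delete from the head the designs with an inaccurate pilot mean or final mean, and the lower end of each pilot gap shorter than $\tau$. Fewer than $4C$ designs are deleted. Any two remaining head designs have pilot means at least $\tau$ apart, and hence final means at least $\tau-4\varepsilon\Delta$ apart. At most $2(4C+3CJ)$ final gaps have an end outside this remaining set. Thus every unlinked gap has length at least $\tau-4\varepsilon\Delta$.

Suppose that a top design and a candidate in a different run are misordered, where an unlinked design counts as a run. The errors of their final means differ by at least $\tau+(1-4\varepsilon)\Delta$. Their total weight $f$ then satisfies

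$$f\ge\frac s4\left(\frac\tau\Delta+1-4\varepsilon\right)^2\ge s(1-4\varepsilon)^2>\varphi(x).\tag{18}$$

We derive a contradiction with (13) in each of three cases. Note that $x>1/2$ implies $J\ge2$.

(a) If $x\le1/2$, then $f>\varphi(x)=1$.

(b) If $x>1/2$ and round $J-1$ was incomplete, (17) supplies an estimate of weight at least $x^2$ on other blocks. But $f+x^2>\varphi(x)+x^2\ge1$.

(c) If $x>1/2$ and round $J-1$ was complete, then $x(1+\kappa\Delta/\tau)\le1$ by (16), because screening continued. Hence $x<1$ and $\tau/\Delta\ge\kappa x/(1-x)$. The first inequality in (18) gives

$$f\ge\frac{s(1-4\varepsilon)^2}{4(1-x)^2}>\frac{\varphi(x)}{4(1-x)^2}=\frac{1+x}{3(1-x)}>1.$$

The output is therefore correct on $G$, which proves the rate bound. Together with Theorem 5 it gives (11), and (12) follows. □

## 6. Numerical Comparison

The values in this section are computed from the theorems and are not simulation estimates. Table 1 concerns complete ranking.

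**Table 1:** Constants in (2) for complete ranking of normal designs.

| $k$ | Equal allocation | Optimal constant, attained by Algorithm 1 | Guaranteed factor |
|---|---|---|---|
| 2 | 8 | 8 | 1.00 |
| 4 | 16 | 9 | 1.78 |
| 10 | 40 | 14.4 | 2.78 |
| 20 | 80 | 24.2 | 3.31 |
| 100 | 400 | 104.04 | 3.84 |

We can also compare with the optimal static allocation of [5] at equally spaced means $\mu_i=i\delta$. Among the $K=\lfloor(m+1)/2\rfloor$ pairs in Theorem 4, one receives a proportion of at most $1/K$. By (1), the static rate is at most

$$\frac{\delta^2}{8K\sigma^2}\le\frac{\delta^2}{4m\sigma^2}.$$

On these instances, the factors in Table 1 are thus also gains over the optimal static allocation, although that allocation is computed from the true means. For general $m$, Algorithm 2 has at least $4m/(m+15)$ times its rate there. We make no such claim for arbitrary means.

For $\theta=0,\ 0.2,\ 0.4,\ 0.6,\ 0.8,\ 1$, the limit (12) equals $2,\ 2.5,\ 3.33,\ 5,\ 4.44,\ 4$. The constant in the error term of Theorem 9 is large, so Algorithm 3 serves to identify this limit and is not intended for moderate $k$.

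## 7. Conclusion

For normal designs with distinct means and a common variance, we have determined how much sequential allocation can be guaranteed to gain over equal allocation in the convergence rate. The answer is exact for complete ranking of an even number of designs, where a simple procedure without parameters attains it. It is sharp to first order in $k$ for every $m$. Below $m/k=3/5$ the limiting task is to find the last member of the list, and above it the limiting task is to confirm the whole list. When all designs are separated, the number of designs outside the list affects the minimax budget constant by only a bounded amount.

The exact constants for odd $k$ and for general $m$ remain open, as does the best guaranteed saving when the variances differ.

## References

[1] R. E. Bechhofer, "A single-sample multiple decision procedure for ranking means of normal populations with known variances," *Annals of Mathematical Statistics*, vol. 25, pp. 16–39, 1954.

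[2] C. H. Chen, J. Lin, E. Yücesan, and S. E. Chick, "Simulation budget allocation for further enhancing the efficiency of ordinal optimization," *Discrete Event Dynamic Systems*, vol. 10, pp. 251–270, 2000.

[3] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proceedings of the Winter Simulation Conference*, 2004.

[4] H. Xiao, L. H. Lee, and K. M. Ng, "Optimal computing budget allocation for complete ranking," *IEEE Transactions on Automation Science and Engineering*, vol. 11, pp. 516–524, 2014.

[5] H. Xiao and L. H. Lee, "Efficient simulation budget allocation for ranking the top m designs," *Discrete Dynamics in Nature and Society*, vol. 2014, Article ID 195054, 2014.

[6] D. Wu and E. Zhou, "Analyzing and provably improving fixed budget ranking and selection algorithms," arXiv:1811.12183, 2018.

[7] Z. Li and Y. Wan, "Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations," arXiv:2611.41669, 2026.

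[8] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," in *Proceedings of the Conference on Learning Theory*, 2023.

[9] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

[10] C. Qin, "Open problem: optimal best arm identification with fixed budget," in *Proceedings of the Conference on Learning Theory*, 2022.

[11] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, pp. 1–42, 2016.

[12] G. Imbens, C. Qin, and S. Wager, "Admissibility of completely randomized trials: a large-deviation approach," arXiv:2506.05329, 2025.

[13] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Advances in Neural Information Processing Systems*, 2022.

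[14] J. Komiyama, K. Jang, and J. Honda, "Rate-optimal design for anytime best arm identification," arXiv:2510.23199, 2025.

[15] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, Massachusetts Institute of Technology, 1964.

[16] E. Paulson, "A sequential procedure for selecting the population with the largest mean from k normal populations," *Annals of Mathematical Statistics*, vol. 35, pp. 174–180, 1964.

[17] A. Locatelli, M. Gutzeit, and A. Carpentier, "An optimal algorithm for the thresholding bandit problem," in *Proceedings of the International Conference on Machine Learning*, 2016.

[18] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," in *Proceedings of the International Conference on Machine Learning*, 2013.
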